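# BACKWARD STEP CONTROL UP TO THE SINGULAR SET FOR SUBANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward step control damps Newton-type methods by means of a single tolerance $H$. Its known convergence bounds degenerate near singular Jacobians. We remove this degeneration for subanalytic maps of $\mathbb R^n$ with locally Lipschitz Jacobian, in particular for real analytic maps, and for Newton paths in a fixed compact set. Our condition is $\sqrt H+\kappa\le c\delta$, where $\kappa$ bounds the relative residual of the linear systems and $\delta$ is the distance of the direction of the initial residual from a fixed lower-dimensional set. If the Newton path ends at a regular zero, the iterates then converge to that zero, and the exact Newton method takes $O(H^{-1/2})$ damped steps, uniformly in the initial guess. If the path ends at a singular point with residual above a fixed level, the iterates converge superlinearly to a nearby singular point. The excluded initial guesses have Jacobian-weighted volume $O(\sqrt H+\kappa)$. The condition and the volume bound are sharp up to constants, and no such volume rate holds for general $C^\infty$ maps.

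**Key words.** Newton-type methods, backward step control, Newton path, singular Jacobian, subanalytic geometry

**AMS subject classifications.** 65H10, 65H20, 58C15, 32B20

## 1. Introduction

We want to solve $F(x)=0$, where $F:D\to\mathbb R^n$ is a $C^1$ map on an open set $D\subset\mathbb R^n$, $n\ge2$. Its Jacobian $J$ splits $D$ into the regular set $\mathcal R=\{\det J\ne0\}$ and the singular set $\mathcal S=D\setminus\mathcal R$. An approximate inverse $M$ of $J$, continuous on $\mathcal R$, defines the damped Newton-type iteration

$$x_{k+1}=x_k-t_kf(x_k),\qquad f(x)=M(x)F(x). \tag{1.1}$$

Potschka's backward step control [10] fixes $H>0$ and, with $g(x,t)=f(x-tf(x))-f(x)$, takes

$$t_k=\min\big(\{t\in(0,1]\mid t\|g(x_k,t)\|=H\}\cup\{1\}\big). \tag{BSC}$$

We call the iteration *well defined* if every segment $[x_k,x_{k+1}]$ lies in $\mathcal R$. Values of $M$ outside $\mathcal R$ then play no role, and

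$$\tau\|g(x_k,\tau)\|\le H\quad\text{for }0\le\tau\le t_k, \tag{1.2}$$

with equality at $\tau=t_k$ for every *damped* step, that is, whenever $t_k<1$.

The purpose of (BSC) is to find the zero at the end of the Newton path through $x_0$. Paths near the boundary of a basin typically pass close to $\mathcal S$, and other paths end in $\mathcal S$. This raises two questions. How small must $H$ be for paths of the first kind? What do the iterates do for paths of the second kind?

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_1$ for the sum norm, and $\mathbb S$ for the unit sphere. Wherever they are defined, we set

$$r=\|F\|,\qquad \Theta=F/r,\qquad N=J^{-1}F,\qquad v=\|N\|,\qquad u=N/v .$$

## 2. Contributions

We answer both questions for subanalytic $F$ with locally Lipschitz Jacobian and for Newton paths in a fixed compact set. Let $\kappa$ bound the relative linear residual, so that $\kappa=0$ for the Newton method. We construct a set $Z\subset\mathbb S$ of dimension at most $n-2$, put $\delta=\min\{1,\operatorname{dist}(\Theta(x_0),Z)\}$, and prove the following under the condition $\sqrt H+\kappa\le c\delta$ (Theorem 8.4).

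- If the path ends at a regular zero, the iterates converge to it. For the Newton method, all steps are full after $C/\sqrt H$ iterations.
- If the path ends at a singular point with residual at least a prescribed $\rho_0>0$, the iterates converge Q-superlinearly to a singular point within distance $C(\sqrt H+\kappa)/\delta$ of it.

The constants do not depend on $x_0$ or on how close its path comes to $\mathcal S$. We need no bound on $J^{-1}$, no Lipschitz constant of $f$, and no lower bound on $g$. The initial guesses that violate the condition have measure $O(\sqrt H+\kappa)$ with respect to $|\det J|\,\mathrm dx$. This gives a rate for the disappearance of Newton fractals observed in [10, Section 12.1].

A polynomial example shows that the condition, the measure bound, and the step count for the Newton method are optimal up to constants. A second example shows that subanalyticity cannot be replaced by infinite differentiability.

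## 3. Summary

Section 4 reviews earlier results. Section 5 contains the assumptions and the facts from subanalytic geometry that we use, and Section 6 treats the neighborhood of a regular zero. In Section 7 we construct coordinates adapted to the Newton paths. Section 8 follows the iteration in these coordinates and proves the main theorem. The two examples are in Section 9.

## 4. Existing approaches

The closest results are Theorems 8.4 and 8.6 of [10]. They remove a fixed neighborhood of $\mathcal S$ and assume, among other things, that $f$ has a Lipschitz constant $L$ on a compact level set and that $\|g(x,t)\|\ge\gamma t$ for small $t$ away from the zeros. For small $H$, the first theorem gives either an a-priori residual estimate or an iterate in the removed neighborhood, after which nothing is asserted. The second gives convergence to the end of the generalized Newton path $\dot x=-f(x)$ if this path avoids the neighborhood. Its threshold for $H$ contains a factor $e^{-2LT_*}$, where $T_*$ is a travel time [10, (8.8)]. The extension to Hilbert spaces [11, Theorem 3] has the same factor, and its step bound is proportional to $\sqrt{L/H}$.

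In the example of Section 9, $L$ is at least of order $\delta^{-1/2}$. The earlier threshold is then exponentially small in $\delta^{-1/2}$, whereas ours is $c^2\delta^2$. On the other hand, [10, 11] allow every $\kappa<1$, need no subanalyticity, and prove monotonicity of the residual. Our theorem does not contain these parts of their results.

Other damping strategies based on the Newton path are found in [1, 2]. Smale [13] described Newton paths as fibers of $\Theta$. For a polynomial in one complex variable, Shub and Smale [12] relate an admissible constant step size to the angle of a sector free of critical values. That angle is a precursor of our $\delta$. Their estimates come from the theory of univalent functions, which is not available here. For differential equations with smooth right-hand side, Stuart [14] handles the failure of local error estimators by excluding a small set of initial values.

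Tame geometry is an established source of length bounds for gradient and subgradient methods; see, e.g., [3, 5]. Our derivative bounds use ideas from the parametrization technique of Yomdin and Gromov, in the forms given in [4, 9], together with the preparation theorem [6, 8, 17].

## 5. The infinitesimal Newton method

The *Newton path* of $x_0\in\mathcal R$ is the maximal forward solution in $\mathcal R$ of $\dot x=-N(x)$, $x(0)=x_0$. It satisfies $F(x(t))=e^{-t}F(x_0)$, so $\Theta$ is constant along it.

We say *definable* for globally subanalytic. Semialgebraic sets and maps are definable, and so is the restriction of a real analytic map to a closed ball in its domain. We fix a compact set $\mathcal T\subset D$ and a number $\rho_0>0$, and assume the following.

**B1.** $J$ is locally Lipschitz, and the restriction of $F$ to each closed ball in $D$ is definable.

**B2.** $M$ is continuous on $\mathcal R$, and $\|F(x)-J(x)f(x)\|\le\kappa\|F(x)\|$ for all $x\in\mathcal R$.

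**B3.** $x_0\in\mathcal R$, $F(x_0)\ne0$, and the Newton path of $x_0$ stays in $\mathcal T$.

The last requirement is automatic if $\mathcal T$ is a compact component of a level set $\{r\le R\}$ and contains $x_0$. Singular points in $\mathcal T$ are allowed.

Assumptions B1 and B2 are in force through Section 8. The letters $C$ and $c$ denote positive constants that depend only on $F$, $\mathcal T$, and $\rho_0$ and may change from line to line. We fix a finite union $\mathcal O\supset\mathcal T$ of open balls with $\overline{\mathcal O}\subset D$. On $\overline{\mathcal O}$, the maps $F$ and $J$ are definable, bounded, and Lipschitz.

We use the following known facts. For T1–T4, see [15, 16], and for T4 also [7].

**T1.** Sets and functions given by first-order formulas in definable data are definable. The boundary of a definable subset of $\mathbb R^m$ has dimension less than $m$, and definable maps do not raise dimension. A definable set has finitely many components, all definable, and their number is bounded in a definable family. From a definable family of nonempty sets one can choose points definably. Bounded definable functions of one variable have one-sided limits.

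**T2** (Cell decomposition). Given finitely many definable sets and functions, there is a finite cylindrical decomposition into $C^2$ cells that is compatible with the sets and on whose cells the functions are $C^2$.

**T3** (Hardt triviality). A continuous definable map is topologically a product projection over each piece of some finite definable partition of its target.

**T4.** A definable function on $(0,1)$ is $O(t^{-p})$ as $t\to0$, for some $p$.

**T5** (Preparation [17, Theorem 2.1]). If $h:\mathbb R^m\times\mathbb R\to\mathbb R$ is definable, then finitely many definable sets cover $\mathbb R^{m+1}$ such that on each of them
$$h(y,s)=A(y)\,|s-\xi(y)|^a\,U(y,s),\qquad s\ne\xi(y),\qquad |U-1|<\tfrac12,$$
with $a\in\mathbb Q$ and definable $A,\xi,U$.

**T6** ([18, Chapter 5]). The $\eta$-neighborhood in $\mathbb S$ of a definable subset of dimension at most $n-2$ has surface measure $O(\eta)$.

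**Lemma 5.1.** *Under B3, the Newton path has an end point $x_0^*\in\mathcal T$, which is a zero of $F$ or a singular point.*

*Proof.* On $\mathcal O\cap\mathcal R\cap\{r>0\}$, the map $(\Theta,r)$ is a local diffeomorphism. Each fiber of $\Theta$ in this set is therefore a one-dimensional manifold on which $r$ has no critical point. Its components are bounded definable arcs parametrized by $r$. The path runs along one of them with decreasing $r$, so it has a limit by T1. If the limit were regular and not a zero, the path could be continued. ∎

## 6. Local convergence

Regular zeros are isolated, so by T1 there are finitely many of them in $\mathcal T$.

**Lemma 6.1.** *There is a $\rho\in(0,\rho_0)$ such that every regular zero $x^*\in\mathcal T$ has an open definable neighborhood $V$ with $\overline V\subset\mathcal O\cap\mathcal R$, with $r<2\rho$ on $V$ and $r=2\rho$ on $\partial V$, and with the following property. If $\kappa\le\frac14$, $H\le1$, and $x_0\in V$, then the iteration is well defined and converges to $x^*$, its steps have total length at most $C$, and for all $k\ge C(H^{-1/2}+\kappa/H)$,*

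$$t_k=1,\qquad r(x_{k+1})\le\min\{\tfrac12,\ \kappa+Cr(x_k)\}\,r(x_k). \tag{6.1}$$

*Proof.* Take a closed ball $Q\subset\mathcal O\cap\mathcal R$ around $x^*$ on which $r(x)\ge c\|x-x^*\|$. On $Q$, the field $N$ is Lipschitz, $\|f\|\le Cr$, and $\|f-N\|\le C\kappa r$. Put $V=\{x\in Q\mid r(x)<2\rho\}$. For small $\rho$, the set $\overline V$ lies in the interior of $Q$. Moreover, for $x\in V$ and $t\in[0,1]$, we have $x-tf(x)\in Q$ and, by Taylor's theorem,

$$r(x-tf(x))\le\big(1-t+t\kappa+Ct^2r(x)\big)r(x)\le(1-t/2)\,r(x). \tag{6.2}$$

Thus all steps stay in $V$. The length bound follows from $t_k\|f(x_k)\|\le C(r(x_k)-r(x_{k+1}))$.

We also have $\|g(x,t)\|\le C(t+\kappa)r(x)$. A damped step therefore satisfies $t_k\sqrt{r(x_k)}\ge c\sqrt H$ or $\kappa t_kr(x_k)\ge cH$. By (6.2), it lowers $\sqrt r$ by at least $c\sqrt H$ or $\kappa r$ by at least $cH$. Hence at most $C(H^{-1/2}+\kappa/H)$ steps are damped. Each full step at least halves $r$, and no step is damped once $r<cH$. So at most $C+\log_2(1/H)$ full steps precede the last damped one. Now (6.2) gives (6.1) and convergence. ∎

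We fix $\rho$ and the sets $V$, and put
$$W=\{x\in\mathcal O\cap\mathcal R\mid r(x)>\rho\}.$$
Since $J$ is bounded, $v\ge c$ on $W$. If $\kappa\le\frac14$, then also $\|f\|\ge c$ on $W$.

## 7. Geometric interpretation

Near $\mathcal S$, the residual can be almost constant along a long piece of a Newton path, which makes it a poor measure of progress. We replace it by the remaining length of the path. The task is to bound the derivatives of this new coordinate across neighboring paths.

A closed definable set $Z\subset\mathbb S$ of dimension at most $n-2$ is called *thin*. We write
$$d(\theta)=\min\{1,\operatorname{dist}(\theta,Z)\}.$$
We shall enlarge $Z$ finitely many times. This decreases $d$, so upper bounds by negative powers of $d$ remain valid. Radial projection onto the open faces of the cube $[-1,1]^n$ gives definable bi-Lipschitz coordinates on $\mathbb S$ outside a thin set, which we include in $Z$. We apply T2 and T5 in these coordinates.

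Part (a) of the next lemma is a first-order case of a known estimate [4], and (b) is a standard consequence of preparation. The choice of a nearly maximizing section in (c) follows [9].

**Lemma 7.1.** *In each of the following cases, the assertion holds for $\theta\notin Z$ after $Z$ is enlarged. The constants may depend on $h$.*

*(a) If $h$ is bounded and definable on an open subset of $\mathbb S$, then $h$ is $C^1$ and $\|Dh\|\le C/d$.*

*(b) If $h$ is positive and definable on an open subset of $\mathbb S$, then $h$ is $C^1$, $\|D\log h\|\le C/d$, and $h\le Cd^{-C}$.*

*(c) If $h(\theta,s)$ is bounded, definable, and $C^1$ on a bounded open subset of $\mathbb S\times\mathbb R$, then $\|\partial_\theta h\|\le C(1+|\partial_sh|)/d(\theta)$.*

*Proof.* (a) Include the boundary of the domain in $Z$. By T2 we may assume that, off $Z$, the function $h$ is $C^2$ and each $\partial_i^2h$ has locally constant sign, possibly zero. The coordinate segments of half-length $c\,d(\theta)$ centered at $\theta$ miss $Z$. On each of them $h$ is convex or concave, so $|\partial_ih(\theta)|\le2\sup|h|/(c\,d(\theta))$.

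(b) We may again assume that $Z$ contains the boundary of the domain and that $h$ is $C^1$ off $Z$. Apply T5 with $\theta_i$ as the last variable. Add the boundaries of the covering sets to $Z$, and apply (a) to $U$ on their interiors. The $i$-th coordinate segment of half-length $c\,d(\theta)$ stays in a covering set that contains $\theta$, so $|\theta_i-\xi|\ge c\,d(\theta)$. Hence
$$|\partial_i\log h|=\Big|\frac a{\theta_i-\xi}+\frac{\partial_iU}{U}\Big|\le\frac Cd .$$
The part of the domain where $d\ge t>0$ is compact. The maximum of $h$ on it is a finite definable function of $t$, and T4 gives the last bound.

(c) Put $q=\|\partial_\theta h\|/(1+|\partial_sh|)$ and $\bar q(\theta)=\sup_sq(\theta,s)$. For a definable section $\tilde s(\theta)$ of the domain, let $\tilde h(\theta)=h(\theta,\tilde s(\theta))$. Wherever $\tilde s$ is differentiable, we have $\partial_\theta h=D\tilde h-\partial_sh\,D\tilde s$, and thus

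$$q(\theta,\tilde s(\theta))\le\|D\tilde h(\theta)\|+\|D\tilde s(\theta)\|. \tag{7.1}$$

Suppose that $\bar q=\infty$ on an open coordinate cube. Choose $\tilde s_\lambda(\theta)$, definably in $(\lambda,\theta)$, such that $q(\theta,\tilde s_\lambda(\theta))\ge\lambda$. The functions $\tilde s_\lambda$ and $\tilde h_\lambda$ are uniformly bounded. By T1 and T2, they have a uniformly bounded number of monotonicity intervals on each coordinate line. The integral of the right-hand side of (7.1) over the cube is therefore bounded independently of $\lambda$. This is impossible for large $\lambda$.

So $\bar q$ is finite off a thin set. There we choose a definable $\tilde s$ with $q(\theta,\tilde s(\theta))\ge\bar q(\theta)/2$. The assertion follows from (7.1) and from (a) applied to $\tilde s$ and $\tilde h$. ∎

**Lemma 7.2 (Charts).** *There is a thin set $Z$ such that $W\setminus\Theta^{-1}(Z)$ is the union of the images of finitely many definable $C^1$ diffeomorphisms $\Gamma$ onto open sets. Each is defined on a set*
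$$\Omega=\{(\theta,s)\mid\theta\in B,\ 0<s<\sigma(\theta)\},$$
*where $B$ is a component of $\mathbb S\setminus Z$ and $\sigma:B\to(0,C]$ is $C^1$, and has the following properties.*

*(a) $\Theta(\Gamma(\theta,s))=\theta$. The vector $\partial_s\Gamma$ is a positive multiple of $N(\Gamma)$, and $\|\partial_s\Gamma\|_1=1$.*

*(b) $\Gamma$ extends continuously to $s=0$. The map $e(\theta)=\Gamma(\theta,0)$ is $C^1$ with values in $\overline W\setminus W$. The statement $e(\theta)\in\mathcal S$ holds for all $\theta\in B$ or for none, and so does the statement $e(\theta)\in V$ for each set $V$ of Lemma 6.1.*

*(c) $\|\partial_\theta\Gamma\|+\|D\sigma\|+\|De\|\le C/d(\theta)$.*

*(d) At $x=\Gamma(\theta,s)$ with $(\theta,s)\in\Omega$,*

$$\|J^{-1}\|\le Cv/d(\theta),\qquad\|f-N\|\le C\kappa v/d(\theta). \tag{7.2}$$

*Proof.* Apply T3 to $\Theta:W\to\mathbb S$, and include the boundaries of the pieces in $Z$. Each component of $W\cap\Theta^{-1}(B)$ then meets each fiber over $B$ in exactly one component of that fiber. As in Lemma 5.1, this is an arc parametrized by $r$. So $(\Theta,r)$ maps the component diffeomorphically onto a set $\{\theta\in B,\ \alpha(\theta)<r<\beta(\theta)\}$. The inverse $G$ is bounded and definable, and $\partial_rG=N(G)/r$. The limit $e(\theta)=\lim_{r\downarrow\alpha(\theta)}G(\theta,r)$ exists by T1. It is not in $W$, because the arc is closed in $W$.

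By T2, after enlarging $Z$, the map $e$ is $C^1$ and there are $C^1$ functions $\alpha=r_0<\dots<r_m=\beta$ on $B$ such that each $\partial_rG_i$ has a constant sign $\epsilon_{ij}\in\{0,\pm1\}$ for $r_j<r<r_{j+1}$. Define
$$\psi(\theta,r)=\int_{\alpha(\theta)}^r\|\partial_rG(\theta,r')\|_1\,\mathrm dr' .$$
For $r_j<r<r_{j+1}$ we have
$$\psi=\sum_i\epsilon_{ij}G_i(\theta,r)+b_j(\theta),$$
where $b_j$ is a finite signed sum of components of $e(\theta)$ and of $G(\theta,r_l(\theta))$, $1\le l\le j$. Thus $\psi$ is bounded and definable.

Two adjacent expressions for $\psi$ are both $C^1$ near the graph of $r_j$ that separates them. On this graph their values and their $r$-derivatives agree, and hence so do their gradients. Therefore $\psi$ is $C^1$, with $\partial_r\psi=\|\partial_rG\|_1>0$.

Set $\sigma(\theta)=\sup_r\psi(\theta,r)$ and define $\Gamma$ by $\Gamma(\theta,\psi(\theta,r))=G(\theta,r)$. This gives (a). The continuity in (b) follows from $\|\Gamma(\theta,s)-e(\theta)\|\le s$. For the rest of (b), add the boundaries of $e^{-1}(\mathcal S)$ and of the sets $e^{-1}(V)$ to $Z$. For (c), apply Lemma 7.1(a) to $\sigma$ and $e$, and Lemma 7.1(c) to the components of $\Gamma$, using $\|\partial_s\Gamma\|_1=1$. After each enlargement of $Z$, we restrict the charts to the new components.

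For (d), let $y\in\mathbb R^n$ and write $J^{-1}y=\partial_\theta\Gamma\,\zeta+\lambda N$. Applying $D\Theta=r^{-1}(I-\Theta\Theta^T)J$ gives $\|\zeta\|\le\|y\|/\rho$. Applying $J$ gives $\lambda F=y-J\partial_\theta\Gamma\,\zeta$, so $|\lambda|\le C\|y\|/d$. Since $v\ge c$, the first bound follows. The second follows from the first and B2. ∎

To count steps, we also need to know how the length $v$ and the direction $u$ of the Newton increment vary. We regard both as functions of $(\theta,s)$.

**Lemma 7.3 (Bands).** *After $Z$ is enlarged, each chart has $C^1$ functions $0=\sigma_0<\dots<\sigma_m=\sigma$ on $B$, with $\|D\sigma_j\|\le C/d$, such that the following holds for each band $\{\sigma_j(\theta)<s<\sigma_{j+1}(\theta)\}$.*

*(a) On the band, $v=A(\theta)|s-\xi(\theta)|^aU(\theta,s)$, where $s\ne\xi(\theta)$, $|\xi|\le C$, $c\le U\le C$, and $A,\xi$ are $C^1$ with $\|D\log A\|+\|D\xi\|\le C/d$.*

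*(b) Each $h\in\{U,u_1,\dots,u_n\}$ is $C^1$ on the band, $\partial_sh$ has constant sign, and $\|\partial_\theta h\|\le C(1+|\partial_sh|)/d$.*

*(c) If the point $\Gamma(\theta,\sigma_j(\theta))$ is regular, then $v\le Cd(\theta)^{-C}$ there.*

*Proof.* Apply T5 to $v$, and take a cell decomposition compatible with the covering. Off a thin set of directions, this gives bands on which $v$ has the prepared form. We may assume that on each band $|\xi|>2\sup\sigma$ holds everywhere or nowhere. In the first case, absorb $|\xi|^a$ into $A$ and $|1-s/\xi|^a$ into $U$, and replace $(a,\xi)$ by $(0,-1)$.

Refine the bands by T2 to obtain the differentiability and the signs in (b). The estimates follow from Lemma 7.1. We apply its part (a) to $\sigma_j$ and $\xi$, its part (b) to $A$ and to $v(\Gamma(\theta,\sigma_j(\theta)))$, and its part (c) to $U$ and the $u_i$. ∎

From now on $Z$ is fixed. It depends only on $F$, $\mathcal T$, and $\rho_0$.

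## 8. Backward step control

The first lemma shows that the residual moves almost radially during a step. Its constant does not involve $J^{-1}$.

**Lemma 8.1.** *Let $\kappa\le\frac14$, $x\in W$, and $X=x-\tau f(x)$ with $\tau>0$. If $[x,X]\subset\mathcal O\cap\mathcal R$ and $\tau\|g(x,\tau)\|\le H$, then*
$$\|F(X)-J(X)f(x)\|\le C(\sqrt H+\kappa)\|f(x)\|.$$

*Proof.* We write $\Delta=F(X)-J(X)f(x)$ in two ways:
$$\begin{aligned}
\Delta&=[F(X)-J(X)f(X)]+J(X)g(x,\tau),\\
\Delta&=[F(x)-J(x)f(x)]+[F(X)-F(x)]+[J(x)-J(X)]f(x).
\end{aligned}$$
The first line gives $\|\Delta\|\le C(\kappa+H/\tau)$. Since $\|f(x)\|\ge c$, the second gives $\|\Delta\|\le C(\kappa+\tau\|f(x)\|^2)$. The smaller of $H/\tau$ and $\tau\|f(x)\|^2$ is at most their geometric mean $\sqrt H\|f(x)\|$. Finally, $\kappa\le C\kappa\|f(x)\|$. ∎

For the next two lemmas, let $x_0\in W$ with $\theta_0=\Theta(x_0)\notin Z$, and let $\Gamma$ be a chart whose image contains $x_0$. Put
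$$\delta=d(\theta_0),\qquad\varepsilon=\frac{\sqrt H+\kappa}{\delta},\qquad\mathcal N=\Gamma\big(\{(\theta,s)\in\Omega\mid\|\theta-\theta_0\|<\delta/2\}\big).$$
The spherical cap in this definition lies in $B$, and $d\ge\delta/2$ on it.

The *stopped polygon* $X$ is obtained by following the steps of the iteration continuously and stopping at the first point outside the open set $\mathcal N$, if there is one. This may happen in the middle of a step. We parametrize $X$ by arc length, write $(\theta,s)$ for its coordinates, and denote derivatives along its edges by primes.

**Lemma 8.2.** *If $\varepsilon\le c$, then the stopped polygon satisfies*

$$\|\theta'\|\le C\varepsilon\delta,\qquad\tfrac12\le-s'\le C. \tag{8.1}$$

*It has length at most $C$ and tends to a point $e(\theta_e)$ with $\|\theta_e-\theta_0\|\le C\varepsilon\delta\le\delta/4$. If $e(\theta_e)$ is regular, it is reached on one of the edges. If $e(\theta_e)$ is singular, the iteration is well defined, stays in $\mathcal N$, and converges to $e(\theta_e)$.*

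*Proof.* On the $k$-th edge, $X'=-f(x_k)/\|f(x_k)\|$ and $\theta'=r^{-1}(I-\theta\theta^T)J(X)X'$. The projector annihilates $F(X)$. Hence (1.2) and Lemma 8.1 give the first bound in (8.1).

From $X'=\partial_\theta\Gamma\,\theta'+\partial_s\Gamma\,s'$ and Lemma 7.2(c), we obtain
$$\|X'-\partial_s\Gamma\,s'\|\le C\varepsilon .$$
Since $n^{-1/2}\le\|\partial_s\Gamma\|\le1$, this gives $\frac12\le|s'|\le C$ for small $\varepsilon$. At the start of an edge, (7.2) gives $\|X'+u\|\le C\varepsilon$. As $\partial_s\Gamma$ is a positive multiple of $u$, we have $s'<0$ there, and by continuity on the whole edge. This proves (8.1).

The length is therefore at most $2\sigma(\theta_0)\le C$. The coordinates converge to some $(\theta_e,s_e)$, with $\|\theta_e-\theta_0\|\le C\varepsilon\delta\le\delta/4$. Also $(\sigma(\theta)-s)'\ge\frac12-C\varepsilon>0$, so $s_e<\sigma(\theta_e)$.

Next, an infinite sequence of iterates cannot converge to a regular point with $F\ne0$. Indeed, $f$ is continuous and nonzero at such a point, so we would have $t_k\to0$ and $g(x_k,t_k)\to0$. This contradicts $t_k\|g(x_k,t_k)\|=H$.

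If $s_e>0$, the limit of $X$ would lie in $\mathcal N$. It could then be neither a stopping point nor the limit of infinitely many iterates. Thus $s_e=0$, and the limit is $e(\theta_e)$. Since $r(e(\theta_e))\ge\rho$, the preceding observation also settles the regular case.

Suppose finally that a singular $e(\theta_e)$ were reached on the $k$-th edge, at a step size $\tau_e>0$. By (1.2), $f(X)$ would stay bounded as $\tau\uparrow\tau_e$. But (7.2) gives
$$\|f(X)\|\ge v(X)/2\ge c\delta\|J(X)^{-1}\|\to\infty .$$
So in the singular case the polygon is never stopped. ∎

**Lemma 8.3.** *If $\varepsilon\le c$ and $e(\theta_e)$ is regular, the stopped polygon has at most $C\big(H^{-1/2}+\kappa/(\delta H)\big)$ edges.*

*Proof.* By (8.1), a function of $\theta$ whose derivative is bounded by $C/d$ changes along $X$ at a rate of at most $C\varepsilon$. Each $s-\sigma_j(\theta)$ is thus strictly decreasing, and $X$ passes through each band at most once. At most $C$ edges meet the boundary of a band. It suffices to count the complete steps inside one band.

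We first bound some variations along the part of $X$ in this band. For $h\in\{U,u_1,\dots,u_n\}$ and small $\varepsilon$, Lemma 7.3(b) and (8.1) give
$$|h'-\partial_sh\,s'|\le\tfrac12(1+|\partial_sh|).$$
Hence $h'\le\frac12$ throughout if $\partial_sh\ge0$, and $h'\ge-\frac12$ throughout if $\partial_sh\le0$. Since $h$ and the length of $X$ are bounded, $h$ has total variation at most $C$. Together with $|(\log A)'|\le C\varepsilon$, this shows that $u$ and $\log(AU)$ have total variation at most $C$. The function $w=|s-\xi(\theta)|$ is bounded and monotone, with $|w'|\ge\frac14$.

We denote values at $x_k$ by the subscript $k$ and put
$$\ell_k=\|x_{k+1}-x_k\|,\qquad\mu_k=\|u(x_{k+1})-u(x_k)\|+\Big|\log\frac{(AU)_{k+1}}{(AU)_k}\Big|,\qquad q_k=\Big(\frac{w_{k+1}}{w_k}\Big)^a .$$
Summing over the steps in the band, we have

$$\sum_k\big(\ell_k+\mu_k+|\sqrt{w_{k+1}}-\sqrt{w_k}|\big)\le C. \tag{8.2}$$

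We distinguish three kinds of steps.

*Steps with $t_k=1$ or $\mu_k\ge1$.* A full step has $\ell_k=\|f(x_k)\|\ge c$. By (8.2), there are at most $C$ steps of this kind.

*Steps with $q_k\ge2$.* If there is such a step, then $w^a=v/(AU)$ increases along the whole passage through the band. During the passage, $AU$ varies by a bounded factor and $v\ge c$. The passage ends at a regular point with $s=\sigma_j(\theta)$, where $v$ is continuous and at most $C\delta^{-C}$ by Lemma 7.3(c). So $w^a$ can double at most $C(1+\log(1/\delta))$ times. This is at most $CH^{-1/2}$, because $\delta\ge\sqrt H$.

*Damped steps with $\mu_k<1$ and $q_k<2$.* Here $v_{k+1}\le6v_k$ and $|v_{k+1}/v_k-1|\le|q_k-1|+4\mu_k$. By (7.2), we have $t_k\le2\ell_k/v_k$ and

$$H=t_k\|f(x_{k+1})-f(x_k)\|\le C\ell_k\big(\mu_k+|q_k-1|+\kappa/\delta\big). \tag{8.3}$$

Moreover,
$$|q_k-1|\le C\,\frac{|w_{k+1}-w_k|}{w_{k+1}+w_k}.$$
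For $w_{k+1}/w_k\in[\frac12,2]$, this follows from the mean value theorem. Otherwise the fraction is at least $\frac13$, while $|q_k-1|\le1$. Since $\ell_k\le4|w_{k+1}-w_k|$, we get $\ell_k|q_k-1|\le C(\sqrt{w_{k+1}}-\sqrt{w_k})^2$. Thus (8.3) implies
$$\ell_k+\mu_k+|\sqrt{w_{k+1}}-\sqrt{w_k}|\ge c\sqrt H\qquad\text{or}\qquad\kappa\ell_k\ge c\delta H .$$
By (8.2), there are at most $C(H^{-1/2}+\kappa/(\delta H))$ such steps. ∎

**Theorem 8.4 (BSC convergence up to the singular set).** *Let B1 hold, let $\mathcal T\subset D$ be compact, and let $\rho_0>0$. There are a closed subanalytic set $Z\subset\mathbb S$ of dimension at most $n-2$ and constants $c,C>0$, depending only on $F$, $\mathcal T$, and $\rho_0$, with the following property. Let $M$ satisfy B2, let $x_0$ satisfy B3, and let $H>0$ satisfy*

$$\sqrt H+\kappa\le c\,\delta,\qquad\delta=\min\{1,\operatorname{dist}(\Theta(x_0),Z)\}. \tag{8.4}$$

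*i) If $x_0^*$ is a regular zero, then iteration (1.1) with (BSC) is well defined, converges to $x_0^*$, and satisfies (6.1) for all*
$$k\ge C\Big(\frac1{\sqrt H}+\frac\kappa{\delta H}\Big).$$

*ii) If $\|F(x_0^*)\|\ge\rho_0$, then the iteration is well defined and converges Q-superlinearly to a point $x_\infty\in\mathcal S$ with*
$$F(x_\infty)\ne0,\qquad\|x_\infty-x_0^*\|\le C\,\frac{\sqrt H+\kappa}\delta .$$
*Furthermore, $\|f(x_{k+1})\|/\|f(x_k)\|\to\infty$.*

*In both cases, $\sum_k\|x_{k+1}-x_k\|\le C$.*

*Proof.* i) Let $V$ be the neighborhood of $x_0^*$ from Lemma 6.1. If $x_0\in V$, that lemma applies directly. Otherwise the Newton path enters $V$, and it can cross $\partial V$ only at the level $r=2\rho$. So $x_0\in W$, and the path leaves $W$ at a point $e(\theta_0)\in V$. By Lemma 7.2(b), also $e(\theta_e)\in V$, and hence $r(e(\theta_e))=\rho$.

By Lemmas 8.2 and 8.3, the polygon reaches $e(\theta_e)$ during a step with index $k\le C(H^{-1/2}+\kappa/(\delta H))$. We show that the rest of this step stays in $V$. As long as it does, Lemma 8.1 applies, and $Y(\tau)=F(x_k-\tau f(x_k))$ satisfies
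$$\|\dot Y+Y\|\le C(\sqrt H+\kappa)\|f(x_k)\|.$$
Integrating from the point $e(\theta_e)$ gives
$$\|Y\|\le\rho+C(\sqrt H+\kappa)\operatorname{diam}V\le\tfrac32\rho$$
if $c$ is small. The step therefore cannot reach $\partial V$. Thus $x_{k+1}\in V$, and Lemma 6.1 completes this case.

ii) The whole Newton path lies in $W$, so $e(\theta_0)=x_0^*$. This point is singular by Lemma 5.1. By Lemma 7.2(b), $e(\theta)$ is singular for all $\theta\in B$. Lemma 8.2 gives the length bound and convergence to $x_\infty=e(\theta_e)$, where $r\ge\rho$. Integrating $\|De\|\le C/\delta$ along the great-circle arc from $\theta_0$ to $\theta_e$ gives $\|x_\infty-x_0^*\|\le C\varepsilon$.

The step lengths $\ell_k$ tend to zero, so all late steps are damped. For these steps,
$$H\le\ell_k\big(1+\|f(x_{k+1})\|/\|f(x_k)\|\big).$$
Hence the quotient tends to infinity, and by (7.2) so does $v_{k+1}/v_k$.

For large $k$, the iterates lie in the lowest band, where $v=A|s-\xi|^aU$. For each fixed $\theta\in B$, (7.2) shows that $v\to\infty$ as $s\to0$. This forces $a<0$ and $\xi\equiv0$. Since $A$ is continuous and positive at $\theta_e$, the $s$-coordinates of the iterates satisfy $s_{k+1}/s_k\to0$. Finally, (8.1) gives
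$$\|x_{k+1}-x_\infty\|\le2s_{k+1},\qquad\|x_k-x_\infty\|\ge\ell_k-2s_{k+1}\ge c(s_k-s_{k+1})-2s_{k+1}.$$
So the convergence is Q-superlinear. ∎

If all zeros in $\mathcal T$ are regular, we can choose $\rho_0$ such that $r\ge\rho_0$ on $\mathcal T\cap\mathcal S$. Cases i) and ii) then cover every Newton path in $\mathcal T$.

**Corollary 8.5.** *The set $E$ of all $x_0\in\mathcal T\cap\mathcal R$ with $F(x_0)\ne0$ that violate (8.4) satisfies*
$$\int_E|\det J(x)|\,\mathrm dx\le C(\sqrt H+\kappa).$$
*If $F$ is holomorphic on $D\subset\mathbb C^{n/2}$ and its zeros in $\mathcal T$ are regular, then $Z$ can be chosen such that case i) holds for every $x_0\notin E$ that satisfies B3.*

*Proof.* By T6, the set $F(E)$ lies in a bounded part of a cone, of volume at most $C(\sqrt H+\kappa)$. Regular preimages are isolated, so by T1 each value has at most $C$ of them in $\mathcal O$. The area formula gives the bound.

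For holomorphic $F$, the set $\mathcal O\cap\mathcal S\cap\overline{\mathcal R}$ has real dimension at most $n-2$. Remove the zeros of $F$ from it and add the closure of its image under $\Theta$ to $Z$. By Lemma 5.1, every Newton path in $\mathcal T$ with direction outside $Z$ then ends at a zero. ∎

In particular, $E$ meets each fixed compact subset of $\mathcal R$ in a set of Lebesgue measure $O(\sqrt H+\kappa)$. The corollary applies to every complex polynomial with simple roots, including the example $x^5-1$ of [10].

## 9. Choice of $H$

We now show that (8.4) cannot be improved in general, apart from its constant. We write $x=(p,y)\in\mathbb R^2$.

### 9.1. A polynomial example

Let
$$F(p,y)=\begin{pmatrix}p\\ y(y-p^2+1)\end{pmatrix},\qquad M=J^{-1}\begin{pmatrix}1&0\\ \kappa&1\end{pmatrix}.$$
Then $F$ is proper and B1 and B2 hold. For $p>0$, the slope $z=F_2/F_1$ is constant along Newton paths, and
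$$\det J=2y-p^2+1,\qquad(\det J)^2=(p^2-1)^2+4zp .$$
A path that starts with $p>1$ and $\det J>0$ therefore follows the curve

$$y=\tfrac12\Big(p^2-1+\sqrt{(p^2-1)^2+4zp}\,\Big) \tag{9.1}$$

with decreasing $p$. For $z>0$ it ends at the regular zero $0$. For $z<0$ it ends at a singular point with $p>1$. Thin subsets of the circle are finite, so for any fixed $Z$,

$$d(\Theta(x))\ge|z|/2\qquad\text{if $p>0$ and $|z|$ is small.} \tag{9.2}$$

**Proposition 9.1.** *There is a $P>3$ such that the following holds whenever $\sqrt H+\kappa$ is small. Every $x_0$ with*
$$P\le p_0\le P+1,\qquad\det J(x_0)>0,\qquad0<z_0\le\sqrt H+\kappa$$
*has $x_0^*=0$, but its iterates converge to a singular point.*

*Proof.* Let $c_1$ be the constant in (8.4) for $\mathcal T=\{r\le4\}$ and $\rho_0=1$. Fix $P$ with $\log(P/3)\ge1+2/c_1$.

We have $f_1=p$, so a step of size $t$ lowers $p$ by $\lambda=tp$, and

$$t\|g(x,t)\|\ge t^2p. \tag{9.3}$$

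On the arc $\Lambda=\{y=p^2-1,\ 2\le p\le P+1\}$ and for $\kappa=0$, direct computation gives
$$f=(p,2p^2),\qquad Df\,f=(p,4p^2),\qquad\tfrac12D^2F_2[f,f]=-(p^2-1)p^2 .$$
By Taylor's theorem and continuity, the following holds for $x$ near $\Lambda$ and small $t,\kappa$. The step stays in $\{\det J>0\}$, we have $\|g(x,t)\|\le9tp^2$, and the new slope is

$$z_+=z-\frac{\kappa\lambda}{p-\lambda}-b\lambda^2\qquad\text{with }1\le b\le P+1. \tag{9.4}$$

Here we used $DF_2\,f=F_2+\kappa p$, and the limit of $b$ on $\Lambda$ as $t,\kappa\to0$ is $p-1/p$.

By (9.3), steps near $\Lambda$ have $t_k\le\sqrt H$. They are thus damped, and $\sqrt H/3\le\lambda_k\le\sqrt{Hp_k}$. Summing (9.4) shows inductively that $|z_k|=O(\sqrt H+\kappa)$ up to the first index $k$ with $p_k\le3$. So the iterates do remain near $\Lambda$ until then. At this index, $p_k\ge2$ and
$$z_k\le z_0-\kappa\log\frac P3-\frac{P-3}3\sqrt H\le-\frac2{c_1}(\sqrt H+\kappa).$$
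The point $x_k$ has $r(x_k)\le4$ and, by (9.2), satisfies (8.4) with constant $c_1$. Its Newton path ends at a singular point with $r>1$. Theorem 8.4 ii), started at $x_k$, gives the assertion. ∎

By (9.2), the choice $z_0=\sqrt H+\kappa$ shows that the theorem becomes false if (8.4) is replaced by $\sqrt H+\kappa\le2\delta$, whichever thin set is used. This holds both for $\kappa=0$ and for $\sqrt H\ll\kappa$. The initial guesses in the proposition have area of order $\sqrt H+\kappa$ and stay away from $\mathcal S$, so Corollary 8.5 is sharp as well.

The step count for $\kappa=0$ is also optimal. By (9.3), each step lowers $\sqrt p$ by at most $\sqrt H$, and a full step requires $p\le H$. At least $\sqrt{p_0/H}-1$ steps therefore precede the first full step.

Finally, for small $z>0$, the curve (9.1) has bounded slope at $p=1$ and second derivative of order $z^{-1/2}$ there. Any Lipschitz constant $L$ of $N$ along the path is at least of this order. This is the comparison made in Section 4.

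### 9.2. A smooth example

**Proposition 9.2.** *Let $\eta$ be a positive function with $\eta(H)\to0$ as $H\to0$. There are a proper $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with a single, regular zero, a compact set $Q$ on which $\det J=1$, and tolerances $H_j\to0$ with the following property. For each $j$, the initial guesses in $Q$ whose Newton path ends at the zero, but whose Newton iterates under (BSC) with $H=H_j$ do not converge to it, contain a set of area at least $\eta(H_j)$.*

*Proof.* Take a smooth increasing function $\varphi_0$ that equals $p$ outside $(1,3)$ and whose derivative vanishes exactly at $p=2$. Let $\chi:\mathbb R\to[0,1]$ be a smooth function, to be chosen below. For $p>0$, put
$$z=y/p-p,\qquad\varphi=(1-\chi(z))\varphi_0(p)+\chi(z)p,\qquad F=\varphi\cdot(1,z).$$
For $p\notin(1,3)$ this equals $(p,y-p^2)$, which also defines $F$ for $p\le0$. The map $F$ is smooth and proper. Its only zero is the origin, which is regular, and $\mathcal S=\{p=2,\ \chi(z)=0\}$.

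For $p>0$ we have $N=\nu\cdot(1,m)$, where $m=z+2p$ and $\nu=\varphi/\partial_p\varphi>0$, the derivative being taken at fixed $z$. Let $Q=\{4\le p\le5,\ 0\le z\le1\}$. The Newton path of $x_0\in Q$ ends at the origin if $\chi(z_0)>0$.

Let $\sqrt H\le\frac1{12}$, and follow the polygon from $x_0\in Q$ while $p>2$. Moving along an edge from $p$ to $p-\lambda$ lowers $z$ by exactly $\lambda^2/(p-\lambda)$. Hence $|m|\le11$ throughout, and this move lowers $m$ by at least $2\lambda$. The norm of $g$ is at least the distance of the old increment from the line spanned by the new one. With $\lambda=\tau\nu$, this gives $\tau\|g\|\ge\lambda^2/6$, so $\lambda\le3\sqrt H$.

In $\{p\ge3\}$ we have $N=(p,y+p^2)$. A step in this region is damped, with $t=\lambda/p\le\lambda/3$ and $\|g\|\le22\lambda$. Thus $\lambda\ge\sqrt H/3$. Such steps lower $p$ by at least $\frac34$ in total. Consequently, if the polygon reaches $p=2$, it does so at a value $z$ with

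$$\sqrt H/20\le z_0-z\le5\sqrt H, \tag{9.5}$$

whatever the choice of $\chi$.

Let $I_j=(2^{-j-1},2^{-j})$. For $h_j>0$, let $O_j$ be the union of the intervals $(6ih_j,\,6ih_j+h_j/20)$ over all integers $i$ with $[6(i-1)h_j,\,6(i+1)h_j]\subset I_j$. Choose $h_j\le2^{-j}/12$ so small that $|O_j|\ge|I_j|/200\ge\eta(h_j^2)$. Put $H_j=h_j^2$, and choose $\chi$ to be positive exactly on the open set $\bigcup_jO_j$.

If $z_0\in O_j$ and $H=H_j$, then (9.5) places $z$ in $I_j\setminus O_j$. The polygon could thus reach $p=2$ only at a singular point. There $\|N\|\to\infty$, which (1.2) rules out. So the iterates stay in $\{p>2\}$. These initial guesses have area at least $|O_j|\ge\eta(H_j)$. ∎

## 10. Conclusions

For subanalytic equations with locally Lipschitz Jacobian and Newton paths in a compact set, backward step control can be analyzed without removing a neighborhood of the singular set. The remaining length of the Newton path takes the place of the residual as the decreasing quantity. This leads to the sharp condition $\sqrt H+\kappa\le c\delta$, under which the iterates find the regular zero at the end of the path, or locate a nearby singular point when the path ends at a residual of at least $\rho_0$.

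The constants and the set $Z$ are not given explicitly. The analysis uses the first solution of the scalar equation in (BSC), so it does not cover bisection procedures that may select a later one. It also leaves open the behavior near singular zeros, and uniform bounds along generalized Newton paths when $\kappa$ is not small.
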